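\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title[Balancedness and Communication]{Communication Requirements of Balanced Social Choice Correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social choice correspondence is \textbf{balanced} if its choice set is unaffected when two individuals transpose the same two adjacent alternatives in opposite directions. Kelly and Qi showed that such a correspondence is nearly constant if it uses only the top ranks. We allow arbitrary interactive questioning of $n$ individuals about $m$ alternatives. For even $n\geq 2m^{4}$, naming without error one winner of any balanced, neutral, positively responsive correspondence takes at least $(n-m^{4})\log _{2}m!-m^{2}\log _{2}n$ bits in the worst case. As $n$ grows, this is the length of the whole profile. If responsiveness holds at a fixed rate $K$, $m$ is large and $n\geq (Km)^{400m}$, then order $nm\log m$ bits are needed even by randomized protocols that err with probability $1/3$. The same holds under a quantitative Condorcet condition satisfied by Kemeny's rule. For the Borda, Copeland, Simpson, ranked pairs and Schulze rules, it is enough that $n$ exceed a fixed power of $m$.
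\end{abstract}

\maketitle

\section{Introduction}

We ask how much individuals must reveal when society uses a balanced correspondence. Kelly and Qi (2018), who introduced the condition, showed that a balanced correspondence is constant off a small set of profiles if it depends only on individuals' tops, or only on their unordered top two. Those are two ways of economizing on information, and there are many others. Questions may concern any feature of an ordering, may depend on earlier answers, and may be chosen at random. We show that, in large electorates, balancedness together with neutrality and responsiveness defeats all of them.

There is a set $X$ of $m\geq 2$ \textbf{alternatives} and there are $n$ \textbf{individuals}. A \textbf{profile} $u$ gives each individual $i$ an ordering $u(i)$ from the set $L(X)$ of strong orderings. A \textbf{social choice correspondence} $G$ assigns to each profile a non-empty set $G(u)\subseteq X$ of \textbf{winners}. If one individual has $x$ immediately above $y$ and another has $y$ immediately above $x$, exchanging $x$ and $y$ for both is a \textbf{transposition pair}. $G$ is \textbf{balanced} if no transposition pair changes its value. It is \textbf{neutral} if it commutes with renaming the alternatives. It is \textbf{positively responsive} if moving a winner up in one or more orderings, with no other change, makes it the only winner. For $m=2$ these are the three conditions of May (1952).

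In a \textbf{deterministic protocol}, individuals write bits on a public board. Each bit depends on the writer's ordering and on the board. The board determines who writes next, when to stop, and which alternative is announced. The protocol \textbf{names a winner} of $G$ if at every $u$ it announces a member of $G(u)$; any member will do. A \textbf{randomized protocol} is a lottery over deterministic ones. It names a winner if at every $u$ it announces a member of $G(u)$ with probability at least $2/3$. The \textbf{cost} of a protocol is the largest number of bits it can write. Collecting all the orderings costs $n\lceil \log m!\rceil \leq nm\log m$, where $\log $ is to base 2.

The profiles that produce a given final board form a \textbf{leaf} of a deterministic protocol. There are at most $2^{\mathrm{cost}}$ leaves. Since each bit depends on only one ordering, each leaf is a \textbf{rectangle}, that is, a product $R_{1}\times \cdots \times R_{n}$ of sets of orderings.

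The \textbf{margin} $M_{xy}(u)$ is the number of individuals ranking $x$ above $y$ minus the number ranking $y$ above $x$. The matrix $M(u)$ lies in the space $V$ of skew-symmetric matrices. We treat $V$ as a Euclidean space with one coordinate for each of the $d=m(m-1)/2$ pairs, and with unit vectors $e_{xy}=-e_{yx}$. Every correspondence determined by the margins is balanced. We need a partial converse. Let $t=d^{2}+d$, so that $2t\leq m^{4}/2$, and divide the last $2t$ individuals into $t$ fixed couples. A profile is \textbf{buffered} if the two members of each couple have opposite orderings.

\textbf{Lemma 1.} If $G$ is balanced and $u$, $u^{\prime }$ are buffered profiles with $M(u)=M(u^{\prime })$, then $G(u)=G(u^{\prime })$.

\textbf{Proof:} Call a couple \textbf{empty} if its orderings are opposite. Transposition pairs between its members turn an empty couple into any other empty couple. Say a couple \textbf{holds} $(x,y)$ if it arises from an empty one by raising $x$ over an adjacent $y$ for one member. Its margin matrix is then $2e_{xy}$.

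We change the other individuals from $u$ to $u^{\prime }$, one individual at a time, by adjacent transpositions. When someone lowers $x$ below $y$, we complete the move to a transposition pair as follows. If some couple holds $(y,x)$, we make it empty. Otherwise we take an empty couple, make $x$ and $y$ adjacent in it, and let it hold $(x,y)$. The number of non-empty couples is always half the $\ell _{1}$-norm of the change so far in the other individuals' margins.

We must keep this number at most $t$. By the Steinitz lemma (Grinberg and Sevast'yanov, 1980), vectors of norm at most 1 with sum zero in a $d$-dimensional normed space can be ordered so that all partial sums have norm at most $d$. Half of one individual's change has $\ell _{1}$-norm at most $d$. So in a suitable order of the individuals the number is at most $d^{2}$ between individuals, and at most $d^{2}+d$ at all times. At the end every couple is empty and can be made to agree with $u^{\prime }$. \ $\square $

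Section 2 proves the bound for deterministic protocols, which has the exact leading term. The rest of the paper concerns randomized protocols. Section 3 states the general theorem, Section 4 develops the method, and Section 5 gives the proof. Section 6 lowers the number of individuals required for five familiar rules, and closes with a comparison to earlier work.

\section{Positive responsiveness}

Any two of our three conditions are compatible with a large saving.

\textbf{Example 1.} A dictatorship is neutral and positively responsive, and costs $\lceil \log m\rceil $ bits. A correspondence that always chooses the same single alternative is balanced and positively responsive, and costs nothing. The top cycle is balanced and neutral. The survivor of $m-1$ successive majority votes belongs to it, so a winner can be named with $(m-1)n$ bits.

\textbf{Theorem 1.} Let $n\geq 2m^{4}$ be even, and let $G$ be balanced, neutral and positively responsive. Every deterministic protocol that names a winner of $G$ has cost at least
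\begin{equation*}
(n-m^{4})\log m!-m^{2}\log n.
\end{equation*}

So for fixed $m$, the saving per individual relative to $\log m!$ bits vanishes as $n$ grows.

The proof uses a lemma that we will also need in a quantitative form. For $K\geq 1$, say $G$ is $K$\textbf{-responsive} if $G(u^{\prime })=\{x\}$ whenever $x\in G(u)$ and $u^{\prime }$ arises from $u$ by moving only $x$, up a total of $p$ ranks in some orderings and down a total of $q$ ranks in the others, with $p>Kq$. The case $q=0$ is positive responsiveness.

\textbf{Lemma 2.} Let $G$ be balanced, neutral and positively responsive. Let $u$ be buffered, with all margins at most $\mu $, where $1\leq \mu \leq (n-2t)/(3m^{2})$. For distinct $x$ and $y$, let $\Delta ^{+}$ and $\Delta ^{-}$ be the sums of the positive and of the negative parts of $M_{yw}(u)-M_{xw}(u)$ over $w\neq x$. Then $x\notin G(u)$ if either

\qquad (i) $n$ is even and $\Delta ^{+}>0=\Delta ^{-}$; or

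\qquad (ii) $G$ is $K$-responsive and $\Delta ^{+}>1+K(\Delta ^{-}+1)$.

\textbf{Proof:} Suppose $x\in G(u)$, and write $M=M(u)$. Obtain $M^{\prime }$ from $M$ by changing only the margins of $x$: put $M_{xw}^{\prime }=M_{yw}$ for $w\neq x,y$, and put $M_{xy}^{\prime }=0$ for even $n$ and $M_{xy}^{\prime }=-1$ for odd $n$. The changes are even numbers. Let the increases total $2p$ and the decreases $2q$. Under (i), $p>0=q$. Under (ii), $2p\geq \Delta ^{+}-1$ and $2q\leq \Delta ^{-}+1$, so $p>Kq$.

By Lemma 1 we may replace $u$ by any buffered profile with margins $M$. Among the first $n-2t$ individuals, produce $M$ from couples holding suitable pairs, together with one arbitrary ordering if $n$ is odd. This takes at most $1+d(\mu +1)$ individuals. Put the rest in empty couples. Since $2(p+q)\leq 2(m-1)\mu +1$, the bound on $\mu $ leaves at least $p+q+1$ of these. Each can be arranged with $x$ adjacent to any alternative we wish, and then allows $x$ to move one rank, up or down, past that alternative.

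Using $p+q$ of them, we reach a buffered profile $u^{\prime }$ with margins $M^{\prime }$ and $G(u^{\prime })=\{x\}$. For even $n$ let $u^{\prime \prime }=u^{\prime }$. For odd $n$ obtain $u^{\prime \prime }$ by raising $x$ over $y$ in one more couple. In both cases $G(u^{\prime \prime })=\{x\}$. Exchanging the names $x$ and $y$ in $u^{\prime }$ gives a buffered profile with the same margins as $u^{\prime \prime }$. By neutrality its choice set is $\{y\}$, contradicting Lemma 1. \ $\square $

\textbf{Proof of Theorem 1:} Fix $t$ empty couples as the buffer and let $N=n-2t$. Let $F$ be the set of profiles with this buffer and with all margins zero. The margins of $N/2$ individuals take at most $(N/2+1)^{d}$ values. Reversing orderings negates margins, so the Cauchy--Schwarz inequality gives
\begin{equation}
|F|\geq (m!)^{N}(N/2+1)^{-d}.  \label{count}
\end{equation}
It suffices to show that no leaf contains two members of $F$.

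Suppose $u,u^{\prime }\in F$ share a leaf announcing $x$, and $u(i)\neq u^{\prime }(i)$. Write $y\succ w$ if $y$ is above $w$ in $u^{\prime }(i)$ and below $w$ in $u(i)$. This relation is non-empty and transitive. The leaf also contains $u$ with $u(i)$ replaced by $u^{\prime }(i)$, and that profile has margins $2\sum_{y\succ w}e_{yw}$. Apply Lemma 2(i) there, with $\mu =2$.

If $y\succ x$ for some $y$, transitivity gives $M_{yw}\geq M_{xw}$ for all $w$, strictly for $w=y$, and $x$ loses. If $x$ is related to no alternative, take a $\succ $-maximal $y$ that is related to something. Then $M_{yw}\geq 0=M_{xw}$ for all $w$, strictly for some, and again $x$ loses. So $x\succ w$ for some $w$.

But the leaf also contains $u^{\prime }$ with $u^{\prime }(i)$ replaced by $u(i)$. There the relation is reversed, so $w$ stands above $x$, and $x$ loses by the first of the two cases. This is a contradiction. \ $\square $

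Theorem 1 covers the Borda rule and Black's rule. It also covers Copeland's rule (fewest majority defeats, a tie counting as half) and Simpson's rule (greatest minimum margin, also called maximin) when their ties are broken by Borda score.

\section{Randomization}

That proof depends on exact cancellation, which a randomized protocol can test cheaply by hashing. Randomization can indeed help.

\textbf{Example 2.} Take the Borda rule with $n=2$. Comparing two scores amounts to comparing two integers of size at most $m$, one known to each individual. With small constant error this takes $O(\log \log m)$ bits (Nisan, 1993). A maximum can be found with $O(m)$ such noisy comparisons (Feige, Raghavan, Peleg and Upfal, 1994). So $O(m\log \log m)$ bits name a Borda winner.

This advantage disappears in large electorates, for two broad classes of rules.

The first class consists of the balanced, neutral, $K$-responsive correspondences. It contains the Borda rule, with $K=2$. It contains every rule that maximizes $\sum_{y}\phi (M_{xy})$ with $1\leq \phi (s+2)-\phi (s)\leq K/2$ for all $s$. Under such a rule, the moves in the definition raise the score of $x$ by at least $p-Kq/2$ and any other score by at most $Kq/2$.

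The second class lies on Condorcet's side. Say $G$ is $K$\textbf{-immune} if, whenever $y\in G(u)$ and $M_{xy}>0$, there is a chain $y=y_{0},y_{1},\ldots ,y_{r}=x$ in which each alternative beats the next by at least $M_{xy}/K$. Ranked pairs is 1-immune, since it disregards a defeat only when a chain of defeats at least as large points the other way. Schulze's rule is 1-immune, since the strongest chain from a winner to $x$ is at least as strong as every chain back.

Kemeny's rule is $m^{2}$-immune. Let $y$ head a Kemeny ordering, let $M_{xy}>0$, and let $Y$ be the set reached from $y$ by chains with margins at least $M_{xy}/m^{2}$. If $x\notin Y$, move $X\setminus Y$ above $Y$, keeping the order within each. The sum of the margins along the ordering gains $2M_{xy}$ on the pair $\{x,y\}$ and loses less than $2M_{xy}/m^{2}$ on each other pair, contradicting optimality.

\textbf{Theorem 2.} There are absolute constants $c>0$ and $m_{0}$ with the following property. Let $m\geq m_{0}$, $K\geq 1$ and $n\geq (Km)^{400m}$. Suppose $G$ is either

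\qquad (a) balanced, neutral and $K$-responsive; or

\qquad (b) $K$-immune.

\noindent Then every randomized protocol that names a winner of $G$ has cost at least $cnm\log m$.

This matches the cost of collecting all orderings, up to a factor that does not depend on $K$. Part (b) does not assume balancedness, although the three rules just named satisfy it. Some lower bound on the margins in the chain is needed in (b). For odd $n$, every member of the top cycle answers every defeat with a chain of positive margins, and Example 1 finds one with $(m-1)n$ bits.

\section{Rectangles}

The idea is that a leaf can hardly distinguish two sets of margins that differ in a direction in which many individuals are still free to move. So a correct protocol must pin down certain linear functions of most individuals' orderings. Lemma 3 proves the first statement, and Lemma 4 finds the price of the second.

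In this section $N\geq m^{1000}$ individuals vary, and any others have fixed orderings. From now on $m$ is large, constants in $O(\cdot )$ are absolute, and $o(1)$ tends to zero with $1/m$, uniformly in everything else.

Let $v(r)\in V$ be the margin matrix of a single ordering $r$. For the Borda rule in Section 6 we will instead let $v(r)$ be the vector of row sums of that matrix, in the space of vectors in $\mathbb{R}^{X}$ with sum zero. Lemma 3 covers both choices. In both, $v(r)$ has at most $m^{2}$ integer coordinates of size less than $m$, and reversing $r$ negates $v(r)$. Its norm is at most $m^{2}$ and does not depend on $r$. For uniform $r$, its covariance is at least $1/3$ times the identity. Indeed, the variance of $\langle \theta ,v(r)\rangle $ is $\frac{1}{3}\Vert \theta \Vert ^{2}+\frac{1}{3}\sum_{x}(\sum_{y}\theta _{xy})^{2}$ for the first choice and $\frac{1}{3}m(m+1)\Vert \theta \Vert ^{2}$ for the second.

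Let $P$ be the uniform distribution on $L(X)^{N}$. Put $S=\sum_{i}v(u(i))$, $\lambda =N^{0.3}$ and $\tau =N^{0.5}$. For a vector $p$ with $\Vert p\Vert \leq N^{0.1}$, let $P_{p}$ be the distribution on profiles proportional to
\begin{equation*}
w_{p}(u)=\exp \left( -\Vert S-\lambda p\Vert ^{2}/2\tau \right) .
\end{equation*}
For a rectangle $R$, let $U_{i}$ be the uniform distribution on $R_{i}$, let $\Gamma _{i}$ be the covariance matrix of $v$ under $U_{i}$, and put $\Gamma _{R}=\frac{1}{N}\sum_{i}\Gamma _{i}$. Call $R$ \textbf{typical at} $p$ if $P_{p}(R)\geq \exp (-N^{0.01})P(R)$. The leaves that are not typical at $p$ have total $P_{p}$-probability $o(1)$.

\textbf{Lemma 3.} (i) $P_{p}\leq \exp (N^{0.01})P$, and under $P_{p}$ we have $\Vert S/\lambda -p\Vert \leq 1$ with probability $1-o(1)$.

(ii) If $R$ is typical at $p$, and $p^{\prime }=p+\Gamma _{R}\theta $ with $\Vert \theta \Vert ,\Vert p^{\prime }\Vert \leq N^{0.1}$, then $P_{p^{\prime }}(R)=(1+o(1))P_{p}(R)$.

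\textbf{Proof:} Put $D_{R}(p)=-\ln \E_{P}[w_{p}\mid R]\geq 0$. We first show, for every $R$ and $p$, that
\begin{equation}
\Vert \Gamma _{R}\nabla D_{R}(p)\Vert =O\left( m^{6}N^{-0.2}(1+D_{R}(p))\right) .  \label{grad}
\end{equation}
Write $D=D_{R}(p)$. Let $Q$ be $P_{p}$ conditioned on $R$, with marginals $Q_{i}$, and let $Y=(S-\lambda p)/\tau $. Then $\nabla D_{R}(p)=-\lambda \E_{Q}Y$. With relative entropy $\mathrm{KL}$ in natural units,
\begin{equation*}
\mathrm{KL}\Big(Q\,\Big\Vert \prod_{i}U_{i}\Big)+\frac{\tau }{2}\E_{Q}\Vert Y\Vert ^{2}=D.
\end{equation*}
Hence $\E_{Q}\Vert Y\Vert ^{2}\leq 2D/\tau $ and $\sum_{i}\mathrm{KL}(Q_{i}\Vert U_{i})\leq D$.

The vector $Y_{i}=Y-v(u(i))/\tau $ depends only on the individuals other than $i$. Because $\Vert v\Vert $ is constant, the law of $u(i)$ given the others is $U_{i}$ reweighted by $\exp (-\langle Y_{i},v\rangle )$. As a function of $Y_{i}$, the reweighted mean of $v$ has derivative $-\Gamma _{i}$ at zero. Its second derivatives are third central moments, so they are $O(m^{6})$ everywhere. Taylor's theorem gives
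\begin{equation*}
\E_{Q_{i}}v-\E_{U_{i}}v=-\Gamma _{i}\E_{Q}Y_{i}+O(m^{6}\E_{Q}\Vert Y_{i}\Vert ^{2})=-\Gamma _{i}\E_{Q}Y+O(m^{6}(1+D)/\tau ).
\end{equation*}
By Pinsker's inequality and Cauchy--Schwarz, the norm of the left side, averaged over $i$, is at most $m^{2}\sqrt{2D/N}=m^{2}\sqrt{2D}/\tau $. Averaging over $i$ and multiplying by $\lambda $ proves (\ref{grad}).

Since $\Gamma _{R}$ is symmetric, (\ref{grad}) shows that $\ln (1+D_{R})$ changes by $O(N^{-0.09})$ along the segment from $p$ to $p+\Gamma _{R}\theta $ whenever $\Vert \theta \Vert \leq 3N^{0.1}$. For such $\theta $,
\begin{equation}
D_{R}(p)\leq 2N^{0.01}\quad \text{implies}\quad D_{R}(p+\Gamma _{R}\theta )=D_{R}(p)+o(1).  \label{flat}
\end{equation}

Write $D_{0}$ and $\Gamma _{0}$ when $R$ is the set of all profiles. As in (\ref{count}), the first $2\lfloor N/2\rfloor $ individuals have sum zero with probability at least $(mN)^{-m^{2}}$. So $D_{0}(0)\leq m^{2}\ln (mN)+1=o(N^{0.01})$. Every $p$ equals $\Gamma _{0}\theta $ with $\Vert \theta \Vert \leq 3\Vert p\Vert $. By (\ref{flat}), $D_{0}(p)=D_{0}(0)+o(1)\leq N^{0.01}$.

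Part (i) follows, since $P_{p}=e^{D_{0}(p)}w_{p}P$, with $w_{p}\leq 1$ always and $w_{p}\leq \exp (-N^{0.1}/2)$ when $\Vert S/\lambda -p\Vert >1$. Also $P_{p}(R)=e^{D_{0}(p)-D_{R}(p)}P(R)$. So a typical $R$ has $D_{R}(p)\leq 2N^{0.01}$, and (\ref{flat}) gives (ii). \ $\square $

By (i), when the profile is drawn from any mixture of the $P_{p}$, the leaf $R$ reached by a protocol satisfies
\begin{equation}
\Pr \left( P(R)\leq 2^{-h}\right) \leq 2^{\mathrm{cost}-h}\exp (N^{0.01}).  \label{cost}
\end{equation}
So to show that the cost is large, we show that leaves are often small.

Now let $v$ be the margin matrix. Divide $X$ into $A=\{1,\ldots ,k\}$ and $B$, where $k$ is the largest odd number not exceeding $m/2$. \textbf{Row} $a$ consists of the coordinates $(a,b)$ with $b\in B$. Say $R$ \textbf{exposes} $(a,b)$ if some $\theta \in V$ vanishes on rows $a+1,\ldots ,k$ and has
\begin{equation*}
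\theta _{ab}=1,\qquad \Vert \theta \Vert \leq N,\qquad \langle \theta ,\Gamma _{R}\theta \rangle \leq m^{-2}.
\end{equation*}
Let $T_{a}$ be the set of $b$ for which $R$ exposes $(a,b)$.

\textbf{Lemma 4.} Fix $\delta >0$ and let $m$ be sufficiently large. Suppose a randomized protocol is run on a profile drawn from a mixture of the $P_{p}$, and $\E\sum_{a}|T_{a}|\geq \delta m^{2}$. Then its cost is at least $\frac{\delta }{10}Nm\log m$.

\textbf{Proof:} Fix a leaf $R$. For each $a$, add with independent random signs the vectors that expose the coordinates $(a,b)$, $b\in T_{a}$. Each of those coordinates of the sum has size at least 1 with probability at least $1/2$. Choose signs for which at least $|T_{a}|/2$ of them do. Round all coordinates away from zero to multiples of $m^{-2}$, and call the result $\theta ^{a}$. It vanishes on the rows after $a$. Rounding changes $\langle \theta ^{a},v(r)\rangle $ by at most 1, so the triangle inequality gives $\langle \theta ^{a},\Gamma _{R}\theta ^{a}\rangle \leq 4$. Define
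\begin{equation*}
\varphi (r)=\left( \lfloor \langle \theta ^{a},v(r)\rangle \rfloor \right) _{a\in A},
\end{equation*}
and let $H(\varphi )$ be the entropy of $\varphi (r)$ for uniform $r$.

\textbf{Step 1.} We show that $H(\varphi )\geq \frac{1}{4}\sum_{a}\log (1+|T_{a}|)-O(m)$.

Draw independent uniform numbers in $[0,1]$: one number $\alpha _{a}$ for each $a\in A$, and two numbers $\beta _{b}$, $\beta _{b}^{\prime }$ for each $b\in B$. Let $r$ order $X$ by $(\alpha ,\beta )$ and $r^{\prime }$ by $(\alpha ,\beta ^{\prime })$. Both are uniform. Put $\psi _{a}=\lfloor \langle \theta ^{a},v(r)-v(r^{\prime })\rangle \rfloor $. Comparisons within $A$ cancel, so $\psi _{a}$ depends only on $\beta ,\beta ^{\prime },\alpha _{1},\ldots ,\alpha _{a}$. Also $\varphi (r)$ and $\varphi (r^{\prime })$ leave at most two possible values for each $\psi _{a}$. The chain rule gives
\begin{equation}
2H(\varphi )+k\geq H(\psi )\geq \sum_{a}H(\psi _{a}\mid \beta ,\beta ^{\prime },\alpha _{1},\ldots ,\alpha _{a-1}).  \label{chain}
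\end{equation}
By Jensen's inequality, term $a$ is at least minus the logarithm of the probability that $\psi _{a}$ is unchanged when $\alpha _{a}$ is replaced by an independent copy $\alpha _{a}^{\prime }$. Let $J$ be the interval between those two numbers, of length $s$. That event requires
\begin{equation*}
\Big|\sum_{b}2\theta _{ab}^{a}\left( \mathbf{1}[\beta _{b}\in J]-\mathbf{1}[\beta _{b}^{\prime }\in J]\right) \Big|<1.
\end{equation*}
We use the Kolmogorov--Rogozin inequality (Rogozin, 1961): if independent variables $Z_{b}$ give probability at most $1-\sigma _{b}$ to every interval of length 1, their sum gives probability $O((\sum \sigma _{b})^{-1/2})$ to every such interval. Given $J$ and $\beta ^{\prime }$, at least $|T_{a}|/2$ of our summands have $\sigma _{b}=\min (s,1-s)$. The density of $s$ is at most 2. Integrating over $s$, the event has probability $O((1+|T_{a}|)^{-1/2})$. With (\ref{chain}) this proves Step 1.

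\textbf{Step 2.} We show that, with probability $1-o(1)$, the leaf reached has $-\log P(R)\geq N(H(\varphi )-O(m))$.

Let $g_{\varphi }(r)$ be minus the logarithm of the fraction of orderings on which $\varphi $ equals $\varphi (r)$. It lies in $[0,m^{2}]$ and has mean $H(\varphi )$ for uniform $r$. Applying $\varphi $ cannot increase the relative entropy of $U_{i}$ from the uniform distribution, so
\begin{equation*}
\log \frac{m!}{|R_{i}|}\geq \E_{U_{i}}g_{\varphi }-H_{U_{i}}(\varphi ).
\end{equation*}
The left sides sum to $-\log P(R)$. An integer variable with variance $\sigma ^{2}$ has entropy $O(1+\sigma ^{2})$. Since $\langle \theta ^{a},\Gamma _{R}\theta ^{a}\rangle \leq 4$, the average over $i$ of $H_{U_{i}}(\varphi )$ is $O(m)$.

It remains to exclude the leaves with $\frac{1}{N}\sum_{i}\E_{U_{i}}g_{\varphi }<H(\varphi )-2$. By Chebyshev's inequality, at least half the profiles in such a leaf have $\frac{1}{N}\sum_{i}g_{\varphi }(u(i))<H(\varphi )-1$. For a fixed $\varphi $, Hoeffding's inequality bounds the $P$-probability of that event by $\exp (-2N/m^{4})$. Because of the rounding, at most $(3m^{3}N)^{m^{3}}$ functions $\varphi $ can occur. So these leaves have total $P$-probability at most $2(3m^{3}N)^{m^{3}}\exp (-2N/m^{4})$. By Lemma 3(i) they are reached with probability $o(1)$. This proves Step 2.

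With probability at least $\delta /2$ we have $\sum_{a}|T_{a}|\geq \delta m^{2}/2$. Concavity then gives $\sum_{a}\log (1+|T_{a}|)\geq \frac{\delta }{2}m\log m$. So $-\log P(R)\geq N(\frac{\delta }{8}m\log m-O(m))$ with probability at least $\delta /4$, and (\ref{cost}) completes the proof. \ $\square $

\section{Randomization: $n\geq (Km)^{400m}$}

We give each member of $A$ one heavy defeat, at the hands of a randomly chosen member of $B$. Removing any one of these defeats will make its victim the only winner. Each row is on a much larger scale than the one before, so the noise in later rows masks any measurement that involves them.

\textbf{Proof of Theorem 2:} Fix $t$ empty couples as a buffer, and let $N=n-2t\geq n/2$. Put
\begin{equation*}
\rho =Km^{10},\qquad \ell _{a}=\rho ^{2a-1},\qquad \kappa _{a}=\rho \ell _{a}\leq \rho ^{m}.
\end{equation*}
Then $\rho ^{3m}\leq N^{0.1}$, and all parameters $p$ below have norm at most $\rho ^{3m}$. Let $\Xi \subset V$ be the box in which the coordinates in row $a$ range over $[\ell _{a},3\ell _{a}]$, and those within $A$ or within $B$ over $[-1,1]$. Let $\bar{P}_{q}$ be the average of $P_{q+\xi }$ over uniform $\xi \in \Xi $.

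Under (a), let $q_{0}$ equal $\rho ^{m+1}$ on $A\times B$ and zero within $A$ and within $B$. Under (b), let $q_{0}=0$. Draw $b_{1},\ldots ,b_{k}$ independently and uniformly from $B$, put
\begin{equation*}
q=q_{0}-\sum_{j\in A}\kappa _{j}e_{jb_{j}},
\end{equation*}
and run the protocol on a profile drawn from $\bar{P}_{q}$.

\textbf{Step 1.} If $q$ is replaced by $q+\kappa _{a}e_{ab_{a}}$, then $G(u)=\{a\}$ with probability $1-o(1)$.

Measure margins in units of $\lambda $. By Lemma 3(i) we may assume that each is within 1 of its parameter. Margins within $A$ or within $B$ then have size at most 2. For $j\in A$ and $b\in B$, the margin of $j$ over $b$, less the coordinate of $q_{0}$, lies in $[\ell _{j}/2,4\ell _{j}]$. The exception is $b=b_{j}$ with $j\neq a$, where it lies in $[-\kappa _{j},-\kappa _{j}/2]$.

\textbf{Case (a).} Apply Lemma 2(ii) with $y=a$. The actual margins are at most $2N^{0.4}\leq N/(3m^{2})$, as that lemma requires. In units of $\lambda $ we have:

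\begin{center}
\begin{tabular}{|l|l|l|}
\hline
$x$ & $\Delta ^{+}$ at least & $\Delta ^{-}$ at most \\ \hline
$b\in B$ & $\rho $ & $0$ \\
$j<a$ & $\rho $ & $4m$ \\
$j>a$ & $\rho \ell _{j}/2$ & $4m\ell _{j}$ \\ \hline
\end{tabular}
\end{center}

\noindent Since $\rho =Km^{10}$, every $x\neq a$ loses.

\textbf{Case (b).} Each $b\in B$ loses to $a$ by at least $\rho /2$, while nothing beats $a$ by more than 2. Each $j\neq a$ loses to $b_{j}$ by at least $\rho \ell _{j}/2$, and beats nothing by more than $4\ell _{j}$. In neither case is there a chain of the required strength. So only $a$ can win.

\textbf{Step 2.} Fix a deterministic protocol, and let $\mathcal{F}$ be a union of leaves that do not expose $(a,b)$. For any $z\in V$ with $\Vert z\Vert \leq \rho ^{2m}$, and for either sign,
\begin{equation}
\bar{P}_{z\pm \kappa _{a}e_{ab}}(\mathcal{F})\geq \bar{P}_{z}(\mathcal{F})-o(1).  \label{shift}
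\end{equation}

Let $R$ be one of those leaves, and let $\Pi $ be the projection onto the rows after $a$. Put $\eta =(\rho \kappa _{a})^{-2}$ and $\Omega =\Gamma _{R}+\eta I+d\,\Pi $. Since $\Gamma _{R}$ has norm at most $d$,
\begin{equation*}
\langle \theta -\Pi \theta ,\Gamma _{R}(\theta -\Pi \theta )\rangle \leq 2\langle \theta ,\Omega \theta \rangle .
\end{equation*}
If $\theta _{ab}=1$ and $\langle \theta ,\Omega \theta \rangle \leq 1/(2m^{2})$, then $\Vert \theta \Vert \leq \rho \kappa _{a}\leq N$, and $\theta -\Pi \theta $ exposes $(a,b)$. So $\langle \theta ,\Omega \theta \rangle \geq \theta _{ab}^{2}/(2m^{2})$ for all $\theta $.

Take $\theta =\Omega ^{-1}e_{ab}$. Then $\langle \theta ,\Omega \theta \rangle =\theta _{ab}$, so both are at most $2m^{2}$. It follows that $\Vert \theta \Vert \leq 2m\rho \kappa _{a}$ and $\Vert d\,\Pi \theta \Vert \leq m^{2}$. Now
\begin{equation*}
\kappa _{a}e_{ab}=\Gamma _{R}(\kappa _{a}\theta )+h,\qquad h=\kappa _{a}(\eta \theta +d\,\Pi \theta ),
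\end{equation*}
with $\Vert \kappa _{a}\theta \Vert \leq N^{0.1}$. Because $\ell _{a+1}=\rho \kappa _{a}$, each coordinate of $h$ has size at most $2m^{2}/\rho $ times the half-width of $\Xi $ in that coordinate.

Let $\Xi ^{\prime }$ be $\Xi $ shrunk about its center by the factor $1-2m^{2}/\rho $. It does not depend on $R$, it has a fraction $1-o(1)$ of the volume, and $\xi \mp h\in \Xi $ for all $\xi \in \Xi ^{\prime }$. Therefore
\begin{equation*}
\bar{P}_{z\pm \kappa _{a}e_{ab}}(R)\geq \frac{1}{\mathrm{vol}\,\Xi }\int_{\Xi ^{\prime }}P_{z+\xi \pm \Gamma _{R}(\kappa _{a}\theta )}(R)\,d\xi .
\end{equation*}
By Lemma 3(ii), the integrand is $(1+o(1))P_{z+\xi }(R)$ whenever $R$ is typical at $z+\xi $. Summing over the leaves in $\mathcal{F}$ gives (\ref{shift}).

\textbf{Step 3.} Many coordinates are exposed.

Fix $a$. Apply (\ref{shift}) to the leaves that neither expose $(a,b_{a})$ nor announce $a$, removing the defeat of $a$. By Step 1 those leaves are then almost always wrong. Averaging over the lottery,
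\begin{equation}
\Pr (b_{a}\notin T_{a}\text{ and }a\text{ is not announced})\leq \tfrac{1}{3}+o(1).  \label{own}
\end{equation}

Next fix a deterministic protocol and all $b_{j}$ with $j\neq a$, and write $q(b)$ for the value of $q$ when $b_{a}=b$. Let $\mathcal{F}(b,b^{\prime })$ be the union of the leaves with $b\in T_{a}$ and $b^{\prime }\notin T_{a}$. Give $a$ both defeats:
\begin{equation*}
z=q(b)-\kappa _{a}e_{ab^{\prime }}=q(b^{\prime })-\kappa _{a}e_{ab}.
\end{equation*}
The sets $\mathcal{F}(b,b^{\prime })$ and $\mathcal{F}(b^{\prime },b)$ are disjoint, so their $\bar{P}_{z}$-probabilities sum to at most 1. By (\ref{shift}),
\begin{equation*}
\bar{P}_{q(b)}(\mathcal{F}(b,b^{\prime }))+\bar{P}_{q(b^{\prime })}(\mathcal{F}(b^{\prime },b))\leq 1+o(1).
\end{equation*}
Average over $b$, $b^{\prime }$ and everything that was fixed. For an independent uniform $b^{\prime }\in B$ we obtain
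\begin{equation}
\Pr (b_{a}\in T_{a}\text{ and }b^{\prime }\notin T_{a})\leq \tfrac{1}{2}+o(1).  \label{fresh}
\end{equation}

By (\ref{own}) and (\ref{fresh}),
\begin{equation*}
\E|T_{a}|/|B|=\Pr (b^{\prime }\in T_{a})\geq \tfrac{1}{6}-\Pr (a\text{ is announced})-o(1).
\end{equation*}
Summing over $a$ gives $\E\sum_{a}|T_{a}|\geq m^{2}/25$ for large $m$. Lemma 4 completes the proof. \ $\square $

\section{Randomization: $n\geq m^{C}$}

The separate scales for the rows account for the size of $n$ in Theorem 2. For several familiar rules one scale is enough.

\textbf{Theorem 3.} There are absolute constants $c>0$, $C$ and $m_{0}$ with the following property. Let $m\geq m_{0}$ and $n\geq m^{C}$. Let $G$ be the Borda rule, Copeland's rule, Simpson's rule, or any 1-immune correspondence, such as ranked pairs or Schulze's rule. Then every randomized protocol that names a winner of $G$ has cost at least $cnm\log m$.

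Here $N=n$. Let $\eta \leq m^{-4}$ be a negative power of $m$, to be chosen at the end, and take $C\geq 1000$ large enough that $31/\eta \leq N^{0.1}$. Let $\mathcal{I}$ be the set of coordinates of $v$: the alternatives for the Borda rule, and the pairs otherwise. For the Borda rule, a parameter in $\mathbb{R}^{X}$ stands for its projection onto the vectors with sum zero. Let $W_{R}$ be the span of the eigenvectors of $\Gamma _{R}$ with eigenvalue at most $\eta $, and let $W_{R}^{\perp }$ be its orthogonal complement in $\mathbb{R}^{\mathcal{I}}$. By Lemma 3(ii), moving the parameter by a vector of $W_{R}^{\perp }$ of length at most 31 changes the probability of a typical leaf by a factor $1+o(1)$.

Let $\xi \in \mathbb{R}^{\mathcal{I}}$ have independent coordinates with density $\frac{15}{16}(1-s^{2})^{2}$ on $(-1,1)$, and let $f$ be its joint density. Let $\pi _{q}$ be the joint law of $\xi $ and the leaf $R$ reached on a profile drawn from $P_{q+\xi }$. We regard $R$ as also recording the outcome of the lottery. Put
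\begin{equation*}
|h|_{\xi }^{2}=\sum_{j\in \mathcal{I}}\frac{h_{j}^{2}}{(1-|\xi _{j}|)^{2}}.
\end{equation*}
Say that vectors $h_{R}$, one for each leaf, $\gamma $\textbf{-absorb} $w$ \textbf{at} $q$ if $w-h_{R}\in W_{R}^{\perp }$ for all $R$ and $\pi _{q}(|h_{R}|_{\xi }>\gamma )\leq \gamma $.

\textbf{Lemma 5.} Let $\Vert q\Vert \leq m^{2}$, $\Vert w\Vert \leq 30$ and $\gamma \leq 1/10$.

(i) If the $h_{R}$ $\gamma $-absorb $w$ at $q$, then the law of $(\xi \mp h_{R},R)$ under $\pi _{q}$ is within $O(\sqrt{\gamma })+o(1)$ of $\pi _{q\pm w}$ in total variation.

(ii) There are vectors $h_{R}^{j}$ with $e_{j}-h_{R}^{j}\in W_{R}^{\perp }$ such that, under $\pi _{q}$, the average over $j\in \mathcal{I}$ of $\E|h_{R}^{j}|_{\xi }$ is at most $(5\,\E\dim W_{R}/|\mathcal{I}|)^{1/2}$.

\textbf{Proof:} (i) Let $\mathcal{G}$ be the event that $|h_{R}|_{\xi }\leq \gamma $ and $R$ is typical at $q+\xi $. It has probability at least $1-\gamma -o(1)$. Put $\Lambda _{\pm }=f(\xi \mp h_{R})/f(\xi )$. On $\mathcal{G}$ we have $\Vert w-h_{R}\Vert \leq 31$. So the density of $\pi _{q\pm w}$ at $(\xi \mp h_{R},R)$ is $(1+o(1))\Lambda _{\pm }$ times the density of $\pi _{q}$ at $(\xi ,R)$. In particular $\E[\Lambda _{\pm };\mathcal{G}]\leq 1+o(1)$. On $\mathcal{G}$, writing $h=h_{R}$,
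\begin{equation*}
\Lambda _{+}\Lambda _{-}=\prod_{j}\Big(1-\frac{h_{j}^{2}}{(1-\xi _{j})^{2}}\Big)^{2}\Big(1-\frac{h_{j}^{2}}{(1+\xi _{j})^{2}}\Big)^{2}\geq 1-4\gamma ^{2},
\end{equation*}
so $\sqrt{\Lambda _{+}}+\sqrt{\Lambda _{-}}\geq 2-8\gamma ^{2}$. Expanding the squares,
\begin{equation*}
\E\big[(\sqrt{\Lambda _{+}}-1)^{2}+(\sqrt{\Lambda _{-}}-1)^{2};\mathcal{G}\big]=O(\gamma )+o(1).
\end{equation*}
By Cauchy--Schwarz, $\E[|\Lambda _{\pm }-1|;\mathcal{G}]=O(\sqrt{\gamma })+o(1)$, which proves (i).

(ii) Let $c_{j}=\E[(1-|\xi _{j}|)^{-2}\mid R]$. Its mean is $35/8<5$. Give $\mathbb{R}^{\mathcal{I}}$ the norm $\Vert h\Vert _{c}^{2}=\sum c_{j}h_{j}^{2}$. In the associated inner product, let $h_{R}^{j}$ be the projection of $e_{j}$ onto the orthogonal complement of $W_{R}^{\perp }$. The trace of this projection is $\sum_{j}\Vert h_{R}^{j}\Vert _{c}^{2}/c_{j}=\dim W_{R}$. Also $\E[|h_{R}^{j}|_{\xi }^{2}\mid R]=\Vert h_{R}^{j}\Vert _{c}^{2}$. By Cauchy--Schwarz, $\sum_{j}\E|h_{R}^{j}|_{\xi }\leq (\E\dim W_{R})^{1/2}(5|\mathcal{I}|)^{1/2}$. \ $\square $

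\textbf{Proof of Theorem 3:} In each case we first show that $\E\dim W_{R}\geq \varepsilon |\mathcal{I}|$ for an absolute constant $\varepsilon >0$ that does not depend on $\eta $. ``Small'' will mean as small as we please once $\varepsilon $ is small and $m$ is large.

\textbf{Case 1.} $G$ is the Borda rule.

The winners are the largest coordinates of $S$. Suppose $\E\dim W_{R}<\varepsilon m$ under $\pi _{0}$. By Lemma 5(ii) and Markov's inequality, some $x$ is announced with small probability and has $5e_{x}$ $\gamma $-absorbed at $0$, with $\gamma $ small. By Lemma 5(i), $x$ is announced with small probability under $\pi _{5e_{x}}$ as well. But there Lemma 3(i) makes $x$ the only winner with probability $1-o(1)$. This is a contradiction. So $\dim W_{R}\geq \varepsilon m/2$ with probability at least $\varepsilon /2$.

Fix such a leaf and let $s=\dim W_{R}$. Take a matrix whose rows are a basis of $W_{R}$, and choose a set $Y$ of $s$ columns with the largest absolute determinant. By Cramer's rule, for each $y\in Y$ there is $\theta ^{y}\in W_{R}$ that agrees with $e_{y}$ on $Y$ and has all coordinates in $[-1,1]$.

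The trace of $\Gamma _{R}$ on $W_{R}$ is at most $m^{-3}$. By Markov's inequality, for at least half the individuals $i$, at least half the orderings $r\in R_{i}$ have the projection of $v(r)-\E_{U_{i}}v$ onto $W_{R}$ of length at most $2m^{-3/2}$. Suppose two such orderings $r$, $r^{\prime }$ give the same ranks to all alternatives outside $Y$. For $y\in Y$,
\begin{equation*}
|v(r)_{y}-v(r^{\prime })_{y}|=|\langle \theta ^{y},v(r)-v(r^{\prime })\rangle |\leq 4/m<1,
\end{equation*}
so $r=r^{\prime }$. Hence $|R_{i}|\leq 2\,m!/s!$ for those individuals, and $P(R)\leq (2/s!)^{N/2}$. The bound follows from (\ref{cost}).

\textbf{Case 2.} $G$ is Copeland's rule, Simpson's rule, or 1-immune.

Choose a regular tournament on $A$, and a tournament on $B$ in which everyone loses at least $|B|/2-1$ times. Let $q_{0}$ equal 3 on their arcs and 10 on $A\times B$. For independent uniform $b_{j}\in B$, put $q=q_{0}-30\sum_{j}e_{jb_{j}}$.

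Suppose the term for $a$ is removed. With probability $1-o(1)$, each margin, in units of $\lambda $, is within 2 of the resulting vector. Then nothing beats $a$ by more than 5, and $a$ beats each member of $B$ by at least 8. Every other member of $A$ has a defeat of at least 18 and no victory above 12. So $a$ is the only winner for Simpson's rule and for a 1-immune $G$. It is also the only Copeland winner, since there are no ties, $a$ has $(k-1)/2$ defeats, and every other alternative has more.

Suppose $\E\dim W_{R}<\varepsilon d$, where the mean is also taken over $q$. Draw $a\in A$ and $b^{\prime }\in B$ uniformly. Let $q^{\prime }$ be $q$ with $b_{a}$ replaced by $b^{\prime }$, and put $w=-30e_{ab_{a}}$ and $w^{\prime }=-30e_{ab^{\prime }}$. The coordinate $(a,b^{\prime })$ is uniform on $A\times B$ and independent of $q$. The same is true of $(a,b_{a})$ and $q^{\prime }$. At least a third of all coordinates lie in $A\times B$. So by Lemma 5(ii) there is a choice for which, with $\gamma $ small:

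\qquad 1. some vectors $h_{R}^{\prime }$ $\gamma $-absorb $w^{\prime }$ at $q$;

\qquad 2. some vectors $h_{R}$ $\gamma $-absorb $w$ at $q^{\prime }$;

\qquad 3. $a$ is announced with small probability under $\pi _{q^{\prime }}$.

Since $q+w^{\prime }=q^{\prime }+w$, Lemma 5(i) lets us couple $(\xi ,R)\sim \pi _{q}$ with $(\xi ^{\prime },R^{\prime })\sim \pi _{q^{\prime }}$ so that, outside an event of small probability,
\begin{equation*}
R=R^{\prime },\qquad \xi -h_{R}^{\prime }=\xi ^{\prime }-h_{R},\qquad |h_{R}^{\prime }|_{\xi }\leq \gamma ,\qquad |h_{R}|_{\xi ^{\prime }}\leq \gamma .
\end{equation*}
Then $(1+\gamma )(1-|\xi _{j}^{\prime }|)\geq (1-\gamma )(1-|\xi _{j}|)$ for every coordinate $j$, so $|h_{R}^{\prime }|_{\xi ^{\prime }}\leq 2\gamma $. Thus the $h_{R}^{\prime }$ also $\gamma ^{\prime }$-absorb $w^{\prime }$ at $q^{\prime }$, with $\gamma ^{\prime }$ small. By Lemma 5(i), $a$ is announced with small probability under $\pi _{q^{\prime }-w^{\prime }}$. But there the term for $a$ has been removed, and $a$ is almost always the only winner. This contradiction shows that $\E\dim W_{R}\geq \varepsilon d$.

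It remains to turn dimension into exposed coordinates. Put $\delta =\varepsilon /12$, and now fix $\eta =m^{-10/\delta }$. Lemma 4 holds for every division of $X$ into sets of sizes $k$ and $m-k$, so we may choose $A$ and $B$ afresh. A random division separates each pair with probability at least $1/3$. So for some division, the $A\times B$ block of the projection onto $W_{R}$ has mean trace at least $4\delta d$. Its eigenvalues lie in $[0,1]$. So with probability at least $2\delta $ its trace is at least $2\delta d$, and then at least $\delta d$ of its eigenvalues are at least $\delta $.

Fix such a leaf and let $\Omega =\Gamma _{R}+\eta I$. List first the coordinates within $A$ and within $B$, and then rows $1,\ldots ,k$. The \textbf{pivot} of a coordinate is the least value of $\langle \theta ,\Omega \theta \rangle $ over all $\theta $ that equal 1 there and vanish on all later coordinates. Every pivot is at least $\eta $. A coordinate of $A\times B$ with pivot at most $m^{-2}$ is exposed, since the minimizer has norm at most $\eta ^{-1/2}\leq N$.

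Pivots are ratios of successive leading principal minors of $\Omega $. So their product over $A\times B$ is the reciprocal of the determinant of the $A\times B$ block of $\Omega ^{-1}$. Now $\Omega ^{-1}$ is at least $m^{-2}I$, and also at least $1/(2\eta )$ times the projection onto $W_{R}$. So the product is at most $(2\eta /\delta )^{\delta d}m^{2d}$. If fewer than $\delta d/2$ coordinates were exposed, it would be at least $\eta ^{\delta d/2}m^{-2d}$. Together these give $m^{-7}\leq (2/\delta )^{\delta }m^{-8}$, which is false for large $m$.

Therefore $\E\sum_{a}|T_{a}|\geq \delta ^{2}d$, and Lemma 4 completes the proof. \ $\square $

\bigskip

The closest earlier results are those of Conitzer and Sandholm (2005). By a separate construction for each rule, they proved bounds of order $nm\log m$ for the Borda, Copeland and ranked pairs rules, and they left a gap for Simpson's rule. Service and Adams (2012) treat approximate winners, and de Panafieu, Durand and Lang (2026) treat instant-runoff voting. Conitzer and Sandholm's bounds concern protocols that make no errors. Theorem 1 uses their fooling-set method, but it derives the bound from axioms and has the exact leading term. Theorems 2 and 3 allow errors, at the price of a large electorate; Example 2 shows that some such price must be paid. We have not determined whether Theorem 1 holds for odd $n$, whether ordinary positive responsiveness suffices in Theorem 2(a), or whether polynomially many individuals suffice throughout Theorem 2.

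Several ideas are borrowed. The couples in Lemma 1 are those of McGarvey (1953). Ding, Holliday and Pacuit (2025) use them, with a variable electorate, to characterize margin-based rules by balancedness (their Preferential Compensation) and a cancellation axiom. The comparison in Lemma 2(i) is a form of the covering relation of Dutta and Laslier (1999). For $K=1$, immunity is the condition studied by Heitzig (2002) and by Holliday and Pacuit (2023). Lemma 3 is in the spirit of Li, Nguyen and Woodruff (2014) and Hosseini, Lovett and Yaroslavtsev (2019), who reduce streaming algorithms and one-way protocols for sums to linear measurements. Here the protocol is fully interactive and each summand must be an ordering. Hiding one decisive entry in each row follows the lower bound of Jayram, Kumar and Sivakumar (2003) for two-level AND--OR trees.

\end{document}
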